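\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defined}[theorem]{Definition}
\newenvironment{definition}{\begin{defined}\rm}{\end{defined}}
\newtheorem{exa}[theorem]{Example}
\newenvironment{example}{\begin{exa}\rm}{\end{exa}}
\newtheorem{claim}{Claim}

\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\newcommand{\Proof}{\noindent{\bf Proof.}\ }
\newcommand{\proofc}{\noindent\emph{Proof}.\ }
\newcommand{\HB}{\hfill$\Box$\par\medskip}
\newcommand{\term}[1]{\textbf{\emph{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\BR}{\mathit{BR}}
\newcommand{\conv}{\mathop{\rm conv}}
\newcommand{\fastlocal}{{}^{f}\!\!\rightarrow}

\title{Transfinite Rationalizability in Tame Games}
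\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When payoffs are discontinuous, the iterated elimination of never best
responses may have to be continued transfinitely. We ask how far it can go
in \emph{tame} games, that is, games whose strategy sets and payoffs are
semialgebraic or, more generally, o-minimal. Best responses are taken in
the initial game and each round removes all it can.

We prove that fewer than $\omega^2$ rounds suffice in every tame two-player
game with pure beliefs in which one of the players chooses a real number.
The same holds for any number of players who choose from intervals, if the
beliefs range over the convex hulls of the remaining strategies. It also
holds for probabilistic beliefs, if the intervals are compact and the
payoffs are bounded, and continuous and concave in the own strategy. In
each case the number of passages to the limit has a bound that does not
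depend on the coefficients of the game, and every ordinal below $\omega^2$
occurs.

Just outside the two-player result no countable bound exists. With mixed
beliefs, or with a third player, a semialgebraic game on compact intervals
can need uncountably many rounds and have a non-Borel outcome. With
two-dimensional strategies, or with best responses taken in the current
game, any given countable ordinal can be exceeded.
\end{abstract}

\section{Introduction}

The rationalizable strategies of \cite{Ber84} and \cite{Pea84} are those
that remain when the never best responses (NBR) are removed over and over
again. Each round stands for one more level of mutual knowledge of
rationality, so the number of rounds measures how much reasoning the
concept asks of the players. In compact games with continuous payoffs
$\omega$ rounds are enough. \cite{Lip94} showed that in general they are
not. \cite{Apt05} therefore admitted transfinite eliminations. He proved
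that their outcome is independent of the order when best responses are
taken in the initial game, and he listed the need for transfinite
iterations first among the difficulties of the resulting notion. The same
need arises for strict dominance, see \cite{DS02}, \cite{CLL07} and
\cite{Apt07}.

Little is known about the size of this difficulty. \cite{Ari10} proved that
for bounded continuous payoffs on Polish spaces the elimination stops by the
first uncountable ordinal $\omega_1$, and that this bound is tight.
\cite{Zob26} studied the complexity of the outcome and showed, among other
things, that it is analytic in two-player games with bounded Baire class one
payoffs on $\sigma$-compact Polish spaces. These results concern very large
classes of games. The discontinuous games met in economics, such as the
Bertrand and Hotelling games analyzed in \cite{Apt05}, are much more
special: the players choose real numbers and the payoffs are given by
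finitely many formulas. We are not aware of any bound between $\omega$ and
$\omega_1$ for games of this kind.

In this paper we establish such a bound and locate where it breaks down. We
call a game \emph{tame} if it is semialgebraic or, more generally, definable
in an o-minimal structure. We show that the elimination of NBR in a tame game
ends in fewer than $\omega^2$ rounds, that is, after finitely many passages
to the limit, in each of the following cases:

\begin{itemize}
\item there are two players, at least one of whom chooses a real number, and
  beliefs are the strategies of the opponent;

\item there are any number of players, each choosing from an interval, and
  beliefs range over the convex hulls of the remaining strategies, as in
  \cite{Pea84};

\item there are any number of players, each choosing from a compact
  interval, the payoffs are bounded, and continuous and concave in the own
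  strategy, and beliefs are probabilistic.
\end{itemize}

The first two cases require no continuity or compactness, and best responses
do not need to exist. For semialgebraic games the number of limits is bounded
in terms of the dimensions and of the number and degrees of the polynomials
involved. Every ordinal below $\omega^2$ occurs. We obtain the same bound for
iterated strict dominance in tame quasi-concave games on intervals, and for
the transfinite construction of the least fixpoint of a definable monotonic
map of a cube of any dimension.

The two-player result is sharp in four directions. If we pass to mixed
beliefs or add a third player, then a single semialgebraic game on compact
intervals needs uncountably many rounds and its outcome is not a Borel set.
So the extreme length found by \cite{Ari10} already occurs in a game on the
square with piecewise constant payoffs. If both players choose points of the
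plane, or if best responses are taken in the current game, then no countable
bound exists either.

Semialgebraic and o-minimal methods were used in game theory for other
purposes, for instance by \cite{BZ94} and \cite{BGV15}. The ordinal
$\omega^2$ also appears in the study of the modal $\mu$-calculus, see
\cite{AL13}. There one formula is iterated over all transition systems,
which is a different problem from ours.

\section{Preliminaries}

A \term{game} is a sequence $H = (T_1, \ldots, T_n, p_1, \ldots, p_n)$, where
$n \geq 2$, $T_i$ is the non-empty strategy set of player $i$ and
$p_i : T_1 \times \cdots \times T_n \to \R$ is his payoff function. We use
the customary notation $s_{-i}$ and $T_{-i}$. A \term{restriction} of $H$ is
a tuple $G = (S_1, \ldots, S_n)$ of possibly empty sets $S_i \subseteq T_i$.
Inclusions, unions, intersections and convex hulls of tuples are taken
componentwise. An \term{interval} is any convex subset of $\R$, so it can be
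empty, a single point or unbounded. The closure of $A$ is denoted by
$\overline{A}$.

We fix an \term{o-minimal structure} on the real field. This is a collection
of subsets of the spaces $\R^d$, called \term{definable}, that contains the
semialgebraic sets, is closed under Boolean operations, products and
projections, and in which each subset of $\R$ is a finite union of intervals.
The semialgebraic sets themselves form such a structure and the reader may
think only of them. By \cite{Wil96} one can also allow the exponential
function. A function is definable if its graph is. A family of sets $(A^a)_a$
is definable if $\{(a,x) \mid x \in A^a\}$ is.

We call a game \term{tame} if its strategy sets and payoff functions are
definable. We shall need the following facts, see Chapters 1, 3 and 6 of
\cite{Dri98}.

\begin{description}
\item[T1] A set described by a first-order formula in terms of definable sets
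  is definable. Definable sets are Borel.

\item[T2] (Monotonicity) The domain of a definable real function on an
  interval splits into finitely many points and open intervals, on each of
  which the function is constant, or continuous and strictly monotonic.

\item[T3] (Cells) For a definable $J \subseteq [0,1]^2$ the first axis splits
  into finitely many points and open intervals, such that over each of these
  intervals $J$ is a finite union of graphs of continuous definable functions
  and of open regions between two such functions $f < g$.

\item[T4] (Curve selection) If $A$ is definable and
  $v \in \overline{A} \setminus A$, then some continuous definable
  $\gamma : (0,1) \to A$ satisfies $\lim_{t \to 1} \gamma(t) = v$.

\item[T5] (Uniformity) Within a definable family the numbers of parts in
  \textbf{T2} and \textbf{T3} can be bounded, and the sizes of the finite
  members are bounded.
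\end{description}

We say that a natural number $k$ associated with a game, map or operator is
\term{uniform} if one value of $k$ works throughout any given definable family
of them. In the semialgebraic case this means that $k$ depends only on the
dimensions and on the number and degrees of the defining polynomials.

\section{Belief structures and reductions}

A belief structure specifies the beliefs that player $i$ can hold in a
restriction $G = (S_1, \ldots, S_n)$. We consider four of them.

\begin{itemize}
\item \term{Pure} beliefs are the elements of $S_{-i}$.

\item \term{Convex} beliefs are the elements of $\prod_{j \neq i} \conv S_j$.
  Here the sets $T_j$ are assumed to be intervals.

\item \term{Correlated} beliefs are the Borel probability measures on $T_{-i}$
  that assign probability 1 to some Borel subset of $S_{-i}$.

\item \term{Mixed} beliefs are the products $\prod_{j \neq i} \mu_j$, where
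  the Borel probability measure $\mu_j$ assigns probability 1 to some Borel
  subset of $S_j$.
\end{itemize}
In the last two cases we assume that the payoffs are bounded and extend them
to beliefs by taking expectations.

Let $\BR(G)$ be the restriction that consists of the strategies of $H$ that are
a best response in $H$ to some belief held in $G$. The operator $\BR$ is
monotonic. So the sequence
\[
G_0 := H, \qquad G_{\alpha+1} := \BR(G_\alpha), \qquad
G_\lambda := \bigcap_{\alpha < \lambda} G_\alpha \ \mbox{ for a limit ordinal } \lambda
\]
is decreasing. We write $G_\alpha = (S_1^\alpha, \ldots, S_n^\alpha)$. The
least $\alpha$ with $G_{\alpha+1} = G_\alpha$ is the \term{closure ordinal} of
$H$, and this $G_\alpha$ is the \term{outcome}. The outcome is the largest
restriction $G$ with $G \subseteq \BR(G)$. All decreasing transfinite sequences
of sets below are continued at the limit ordinals by intersection.

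\cite{Apt05} studied three reduction relations, $\leadsto$, $\rightarrow$ and
$\Rightarrow$, that remove an arbitrary set of NBR. They look for the better
responses in the initial, the current and the reduced game, respectively. He
proved that all maximal sequences of $\leadsto$ reductions end in the above
outcome and that none is shorter than $(G_\alpha)$. So the closure ordinal is
the number of rounds that no choice of the order can avoid.

If each belief has a best response in $H$, then the three relations have the
same maximal sequences, since such a response stays as long as the belief does
\citep{Apt05,Apt07}. Our bounds then apply to all three. In general the
relations differ, and we denote by $\fastlocal$ the reduction that removes all
strategies that are NBR in the current game.

The following example shows that none of our upper bounds can be lowered.

\begin{example} \label{exa:all}
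Fix $k, \ell \in \N$. Two players choose from $[0, k+\ell]$. Put
\[
F(x) := \begin{cases}
(x+j+1)/2 & \mbox{if $j \leq x < j+1$ and $j \in \{0, \ldots, k-1\}$,} \\
\min(x+1, k+\ell) & \mbox{if $x \geq k$,}
\end{cases}
\]
and $p_i(s) := \min(s_i - F(s_{3-i}), 0)$. So each player has to meet a target
set by his opponent. The game is semialgebraic, and $p_i$ is continuous and
concave in $s_i$.

The best responses to $x$ form the interval $[F(x), k+\ell]$ and $F$ is
non-decreasing. Hence for all four belief structures
$S_i^\alpha = [z_\alpha, k+\ell]$, where $z_0 = 0$,
$z_{\alpha+1} = F(z_\alpha)$ and $z_\lambda = \sup_{\alpha<\lambda} z_\alpha$.
We get $z_{\omega \cdot j + r} = j + 1 - 2^{-r}$ for $j < k$ and
$z_{\omega \cdot k + r} = k + \min(r, \ell)$. The closure ordinal is
$\omega \cdot k + \ell$, an arbitrary ordinal below $\omega^2$.
\HB
\end{example}

\section{Two players with pure beliefs}
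\label{sec:two}

Our first result is the following.

\begin{theorem}[Two Players] \label{thm:two}
Consider a tame two-player game with $T_1 \subseteq \R$. Assume pure beliefs.
Then the closure ordinal is less than $\omega \cdot k$ for a uniform natural
number $k$.
\end{theorem}

We derive it from a lemma about relations on the line. A relation $J$ assigns to
each $y \in [0,1]$ a set $J(y) \subseteq [0,1]$ of \term{successors}. We put
$J(A) := \bigcup_{y \in A} J(y)$. A \term{path} is a sequence in which each term
is a successor of the preceding one.

\begin{definition}
A relation $J$ on $[0,1]$ is \term{piecewise monotonic with $m$ pieces} if there
are \term{break points} $0 = c_0 < \cdots < c_m = 1$ such that
\begin{itemize}
\item each $J(c_j)$ is a finite union of intervals,

\item on each piece $(c_{j-1}, c_j)$ the relation $J$ is a union of finitely many
  \term{branches} $M$, each of which is a \term{curve}, $M(y) = \{f(y)\}$, or a
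  \term{band}, $M(y) = (f(y), g(y))$ with $f < g$,

\item each of these functions $f, g$ is either continuous and strictly monotonic,
  or constant with a break point as its value.
\HB
\end{itemize}
\end{definition}

Bands come from intervals of best responses, as when a firm is indifferent among
all prices at which it sells nothing. They give continuum many points infinitely
many successors each, so the elimination could a priori restart at any number of
limit stages. We show that it does not. The lemma makes no use of definability.

\begin{lemma}[Line] \label{lem:line}
Let $J$ be piecewise monotonic with $m$ pieces. Put $X_0 := [0,1]$ and
$X_{\alpha+1} := \{y \mid J(y) \cap X_\alpha \neq \emptyset\}$. Then
$X_{\lambda+1} = X_\lambda$ for $\lambda = \omega \cdot (4m+1)$.
\end{lemma}

\Proof
The sequence $(X_\alpha)$ is decreasing. Its final value $W$ is the set of points
at which an infinite path starts. Define the \term{height} $h(A)$ of
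$A \subseteq [0,1]$ as the least $\alpha$ with $A \cap X_\alpha = \emptyset$, and
as $\infty$ if $A$ meets $W$. Directly from the definitions:
\begin{itemize}
\item $h(A \cup A') = \max(h(A), h(A'))$,
\item the height of a single point is not a limit ordinal,
\item $h(J(A)) \leq h(A) \leq h(J(A)) + 1$.
\end{itemize}
A branch maps an interval to an interval. So these properties yield:

\begin{quote}
$(*)$ if an interval $A$ lies within a piece and its height is a limit ordinal,
then for some branch $M$ the interval $M(A)$ has the same height.
\end{quote}

For $y < 1$ the height of $(y, y+\varepsilon)$ is the same for all small
$\varepsilon > 0$, because the ordinals are well-ordered. We call it the height of
the right \term{side} of $y$, and treat the left side of $y > 0$ likewise.

Fix a limit ordinal $\lambda$ and let $Z$ be the set of points that have a side of
height $\lambda$.

\begin{claim} \label{cla:compact}
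Let $A$ be an interval with $h(A) \leq \lambda$ and let $K \subseteq [0,1]$ be a
compact set disjoint from $Z$. Then $h(V \cap A) < \lambda$ for some open
$V \supseteq K$.
\end{claim}
\proofc
Let $x \in K$ and let $V_x$ be a small open interval around $x$. Then
$V_x \cap A$ is a union of some of the following three sets: $\{x\}$ and the two
halves of $V_x \setminus \{x\}$. Those that occur have height at most $\lambda$.
None has height $\lambda$, since $x \notin Z$. So $h(V_x \cap A) < \lambda$.
Finitely many sets $V_x$ cover $K$.
\HB

\begin{claim} \label{cla:next}
If $y \in Z$ is not a break point, then $\overline{M(y)}$ meets $Z$ for some branch
$M$.
\end{claim}
\proofc
Let $I_\varepsilon$ be the open interval of length $\varepsilon$ on a side of $y$ of
height $\lambda$. By $(*)$ some branch $M$ satisfies
$h(M(I_\varepsilon)) = \lambda$ for arbitrarily small $\varepsilon$. Let $A$ be one
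of these intervals $M(I_\varepsilon)$. Suppose that $K := \overline{M(y)}$ is
disjoint from $Z$ and take $V$ from Claim \ref{cla:compact}. The functions that
define $M$ are continuous at $y$, so $M(I_\varepsilon) \subseteq V \cap A$ for all
small $\varepsilon$. This contradicts $h(V \cap A) < \lambda$.
\HB

Claim \ref{cla:next} does not give a path, since a band does not contain its
endpoints. The next claim shows that there are paths nearby.

\begin{claim} \label{cla:near}
If $Z$ contains no break point, then $Z \subseteq \overline{W}$.
\end{claim}
\proofc
Let $O$ be the set of points $x$ such that $M(x)$ meets $Z$ for some band $M$. Let
$E$ be the set of points from which a path, possibly with no steps, leads to
$O \cup W$.

We first show that $Z \subseteq \overline{E}$. Take $y_0 \in Z$. By Claim
\ref{cla:next} there are points $y_r \in Z$ and branches $M_r$ with
$y_{r+1} \in \overline{M_r(y_r)}$ for all $r \in \N$. If all $M_r$ are curves, then
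$y_0 \in W \subseteq E$.

Otherwise let $M_r = (f,g)$ be the first band. The curves $M_0, \ldots, M_{r-1}$ are
not constant, since their values $y_1, \ldots, y_r$ are not break points. So their
composition maps a neighbourhood of $y_0$ homeomorphically onto a neighbourhood of
$y_r$, moving each point along a path. It therefore suffices to show that
$y_r \in \overline{O}$. If $f(y_r) < y_{r+1} < g(y_r)$, then $y_r \in O$. If not,
then $y_{r+1}$ is the value at $y_r$ of $f$ or of $g$. That function is strictly
monotonic, since $y_{r+1}$ is not a break point. So $f(x) < y_{r+1} < g(x)$ for all
$x$ close to $y_r$ on one of its sides, and these $x$ belong to $O$.

Next, each $x \in E$ has a successor in $E$. This is clear unless $x \in O$. If
$x \in O$, then an open subset $M(x)$ of $J(x)$ meets $Z$, and hence meets $E$. We
conclude that $E \subseteq W$.
\HB

The last claim uses a familiar device of one-dimensional dynamics
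\citep[see][]{MS93}: an interval is followed until it hits a break point.

\begin{claim} \label{cla:break}
If some interval has height $\lambda$, then so does an open interval one of whose
endpoints is a break point.
\end{claim}
\proofc
Let $A_0$ be an interval of height $\lambda$. As long as $A_r$ contains no break
point, use $(*)$ to choose $A_{r+1} = M(A_r)$ of height $\lambda$. Each point of
$A_r$ has a successor in $A_{r+1}$. So if this went on forever, we would have
$A_0 \subseteq W$, which is false. Hence some $A_r$ contains a break point $c$.
Removing from $A_r$ its endpoints and $c$ leaves at most two open intervals, and one
of them has height $\lambda$.
\HB

Suppose now that $\lambda$ is the height of an interval. If $Z$ contains a break
point, then
\begin{itemize}
\item[(a)] $\lambda$ is the height of a side of a break point.
\end{itemize}
Otherwise take the open interval $A$ of Claim \ref{cla:break}, with the endpoints
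$c$, a break point, and $e$. By Claim \ref{cla:compact}, used with
$K = \overline{A}$, some $y \in \overline{A}$ lies in $Z$. Then $y \neq c$. By Claim
\ref{cla:near} $y \in \overline{W}$, while the open set $A$ is disjoint from $W$. So
$y = e$ and $e \in \overline{W}$. This means that
\begin{itemize}
\item[(b)] $\lambda$ is the height of the longest open interval that adjoins a break
  point on a given side and is disjoint from $W$.
\end{itemize}
The break points have $2m$ sides in total. The sides in (a) and the intervals in (b)
do not depend on $\lambda$. So at most $4m$ limit ordinals are heights of intervals.

Finally, if $\lambda$ is a limit ordinal and
$y \in X_\lambda \setminus X_{\lambda+1}$, then $h(J(y)) = \lambda$. As $J(y)$ is a
finite union of intervals, one of them has height $\lambda$. Hence
$X_{\lambda+1} = X_\lambda$ for one of the ordinals
$\lambda = \omega, \omega \cdot 2, \ldots, \omega \cdot (4m+1)$, and then also for the
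last one.
\HB

\noindent{\bf Proof of Theorem \ref{thm:two}.}\
After a semialgebraic change of the variable we can assume $T_1 \subseteq [0,1]$. For
$y \in T_1$ let $J(y)$ be the set of $x \in T_1$ such that $y$ is a best response in
$H$ to some best response in $H$ to $x$. For the other $y \in [0,1]$ let
$J(y) := \emptyset$.

By \textbf{T1} $J$ is definable. Apply \textbf{T3} and \textbf{T2}, and then add the
finitely many values of the constant functions to the break points. This shows that
$J$ is piecewise monotonic with $m$ pieces, where $m$ is uniform by \textbf{T5}.

One step of the sequence $(X_\alpha)$ amounts to two rounds of the elimination. So
$X_\lambda = S_1^\lambda$ and $X_{\lambda+1} = S_1^{\lambda+2}$ for all limit ordinals
$\lambda$. For $\lambda = \omega \cdot (4m+1)$ the Line Lemma \ref{lem:line} gives
$S_1^{\lambda} = S_1^{\lambda+1} = S_1^{\lambda+2}$. The first equality implies
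$S_2^{\lambda+1} = S_2^{\lambda+2}$. So $G_{\lambda+1} = G_{\lambda+2}$ and we can take
$k = 4m+2$.
\HB

The linear dependence on $m$ in the lemma is of the right order. For the function $F$
of Example \ref{exa:all} with $k \geq 1$ and $\ell = 0$ the relation
$J(y) = \{x \mid F(x) \leq y\}$ has, after rescaling, $2k$ pieces and needs
$\omega \cdot k$ steps.

\section{Any number of players}
\label{sec:many}

We now turn to eliminations in which the remaining strategies form intervals. A
\term{box} is a $d$-tuple of intervals. It is described by its finite endpoints and by
one of finitely many shapes, which records for each interval whether it is empty and
whether its ends are open, closed or infinite. An operator $\Phi$ on boxes is
\term{definable} if for each shape and each $i$ the condition $x \in \Phi(D)_i$ is a
definable condition on $x$ and the endpoints of $D$.

One might expect that $d$ endpoints can be used as $d$ nested counters, which would give
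about $\omega^d$ rounds. Monotonicity rules this out.

\begin{lemma}[Box] \label{lem:box}
Let $\Phi$ be a definable operator on boxes that is monotonic with respect to inclusion.
Let $D_0$ be any box and $D_{\alpha+1} := D_\alpha \cap \Phi(D_\alpha)$. Then
$D_{\omega \cdot k + 1} = D_{\omega \cdot k}$ for a uniform natural number $k$.
\end{lemma}

\Proof
\setcounter{claim}{0}%
Call an upward closed subset of $\R$ a \term{ray}. For a box $D$ let $\rho(D)$ be the
$2d$-tuple of the upward closures of $D_1, \ldots, D_d, -D_1, \ldots, -D_d$. For a
$2d$-tuple $A$ of rays let $\beta(A)$ be the box with the components
$A_i \cap (-A_{d+i})$. Then $\beta(\rho(D)) = D$ and $\beta$ commutes with
intersections. The operator $\Psi := \rho \circ \Phi \circ \beta$ is monotonic and
definable, and $\beta$ maps the sequence
\[
A^0 := \rho(D_0), \qquad A^{\alpha+1} := A^\alpha \cap \Psi(A^\alpha)
\]
to $(D_\alpha)$. So it suffices to deal with $(A^\alpha)$.

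Let $m \geq 3$, let $k$ be large in terms of $m$ and $d$, and suppose that
$A^{\omega \cdot k + 1} \neq A^{\omega \cdot k}$. We shall bound $m$. The tuples
$A^{\omega}, A^{\omega \cdot 2}, \ldots, A^{\omega \cdot k}$ are pairwise different.
Colour each pair of them by the set of coordinates in which they differ. Ramsey's
theorem gives a long subsequence on which this is a fixed non-empty set $I$. At most two
rays have the same endpoint. So by keeping every second term, and then dropping the first
and the last one, we get limit ordinals $\lambda_1 < \cdots < \lambda_m$ such that
\begin{itemize}
\item outside $I$ the tuples $A^{\lambda_1}, \ldots, A^{\lambda_m}$ agree,
\item on $I$ their endpoints form vectors $v^1 \ll \cdots \ll v^m$ in $\R^I$.
\end{itemize}
Here $w \ll v$ means that $w_i < v_i$ for all $i \in I$.

For $v \in \R^I$ let $A(v)$ be the tuple that has the open rays $(v_i, \infty)$ on $I$ and
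agrees with $A^{\lambda_1}$ outside $I$. Put
\[
P := \{ v \in \R^I \mid v^1 \ll v \ll v^m \mbox{ and }
A(v) \subseteq \Psi(A(w)) \mbox{ for all } w \ll v \}.
\]
The set $P$ is definable. It is closed under the coordinatewise minimum $\wedge$, since
$A(v \wedge v') = A(v) \cup A(v')$.

\begin{claim} \label{cla:inP}
$v^2, \ldots, v^{m-1} \in P$.
\end{claim}
\proofc
Let $1 < l < m$ and $w \ll v^l$. For $i \in I$ we have $w_i \notin A^{\lambda_l}_i$. As
$\lambda_l$ is a limit ordinal, some $\alpha$ with $\lambda_1 \leq \alpha < \lambda_l$
satisfies $w_i \notin A^\alpha_i$ for all $i \in I$. Then $A^\alpha \subseteq A(w)$, so
$A(v^l) \subseteq A^{\lambda_l} \subseteq \Psi(A^\alpha) \subseteq \Psi(A(w))$.
\HB

\begin{claim} \label{cla:below}
No $v \in P$ lies in the closure of $\{w \in P \mid w \ll v\}$.
\end{claim}
\proofc
Otherwise \textbf{T4} gives a continuous definable curve $\gamma$ in $P$ with
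$\gamma(t) \ll v$ and $\gamma(t) \to v$ as $t \to 1$. By \textbf{T2} all its coordinates
are strictly increasing on some interval $[t_0, 1)$. Put $u := \gamma(t_0)$. For $t > t_0$
we have $u \ll \gamma(t)$, so $A(\gamma(t)) \subseteq \Psi(A(u))$. Taking the union over
$t > t_0$ we get
\[
A(u) \subseteq \Psi(A(u)).
\]
Also $A(u) \subseteq A^{\lambda_1} \subseteq A^0$. By transfinite induction
$A(u) \subseteq A^\alpha$ for all $\alpha$. For $\alpha = \lambda_m$ this contradicts
$u \ll v^m$.
\HB

It follows that each $v \in P$ is a local minimum on $P$ of some coordinate function.
Indeed, otherwise for each $\varepsilon > 0$ and each $i \in I$ there is $w^i \in P$ with
$w^i_i < v_i$ and $\|w^i - v\|_\infty < \varepsilon$. Then $w := \bigwedge_{i \in I} w^i$
satisfies $w \in P$, $w \ll v$ and $\|w - v\|_\infty < \varepsilon$, contrary to Claim
\ref{cla:below}.

Let $E_i$ be the set of values that the $i$th coordinate takes at its local minima on $P$.
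Each such value is the minimum of this coordinate over the intersection of $P$ with an open
box with rational endpoints. So $E_i$ is countable. It is also definable, and hence finite.

Now let $\Phi$ range over a definable family. Then $P$ belongs to one of finitely many
definable families, with $v^1$, $v^m$ and the endpoints outside $I$ as additional
parameters. By \textbf{T5} there is $N$, which depends only on the family, with
$|E_i| \leq N$. The $m-2$ points of Claim \ref{cla:inP} differ from each other in every
coordinate, so $m - 2 \leq 2dN$. The lemma therefore holds for the $k$ that corresponds to
$m = 2dN + 3$.
\HB

The next theorem also covers the iterated elimination of strictly dominated strategies in
the form studied by \cite{MR90} and \cite{CLL07}. There each round removes all $s_i$ for
which some $s'_i \in T_i$ yields a strictly higher payoff against all remaining $s_{-i}$.

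\begin{theorem}[Intervals] \label{thm:intervals}
Consider a tame game with any number of players in which each $T_i$ is an interval. In each
of the following cases the elimination ends in fewer than $\omega \cdot k$ rounds, for a
uniform natural number $k$.
\begin{enumerate}
\item NBR are eliminated and beliefs are convex.

\item NBR are eliminated, beliefs are mixed or correlated, each $T_i$ is compact, and each
  $p_i$ is bounded, and continuous and concave in $s_i$.

\item Strictly dominated strategies are eliminated and each $p_i$ is quasi-concave in $s_i$.
\end{enumerate}
\end{theorem}

\Proof
For a box $D$ let $\BR^{p}(D)$ consist of the best responses in $H$ to the pure beliefs held
in $D \cap H$. The operator $\Phi(D) := \conv \BR^{p}(D)$ is monotonic and, by \textbf{T1},
definable. By the Box Lemma \ref{lem:box} its iteration $(D_\alpha)$, started at $H$, reaches
its final value $D^*$ by a stage $\delta = \omega \cdot k'$ with $k'$ uniform.

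\medskip\noindent
$(i)$ Here $\BR(G) = \BR^{p}(\conv G)$. By transfinite induction
$G_\alpha \subseteq D_\alpha$, so $G_{\delta+1} \subseteq G^* := \BR^{p}(D^*)$. From
$D^* \subseteq \Phi(D^*) = \conv G^*$ we get $G^* \subseteq \BR(G^*)$. So $G^*$ is included in
the outcome and the closure ordinal is at most $\delta + 1$.

\medskip\noindent
$(ii)$ It suffices to show that $\BR(D) = \Phi(D)$ for each box $D \subseteq H$, since then
$G_\alpha = D_\alpha$. Fix $i$. We can assume that $D_{-i} \neq \emptyset$.

Let $y \in T_i \setminus \Phi(D)_i$, say $y$ exceeds all best responses to all $s \in D_{-i}$.
Such responses exist by compactness. By concavity the quotient
\[
\frac{p_i(y - \varepsilon, s) - p_i(y, s)}{\varepsilon}
\]
is non-decreasing as $\varepsilon \downarrow 0$, and its limit is positive for each
$s \in D_{-i}$. By monotone convergence its expectation under any belief held in $D$ is
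positive for small $\varepsilon$. So $y \notin \BR(D)_i$.

Conversely, let $s, s' \in D_{-i}$. For $t \in [0,1]$ let $\mu_t$ be the belief that each
opponent $j$ independently plays $s'_j$ with probability $t$ and $s_j$ otherwise. The function
$p_i(y, \mu_t)$ is continuous in $(y,t)$ and concave in $y$. So the best responses to $\mu_t$
form a non-empty compact interval that depends upper hemicontinuously on $t$. The union of these
intervals is connected and contains the best responses to $s$ and to $s'$. Hence
$\Phi(D)_i \subseteq \BR(D)_i$.

\medskip\noindent
$(iii)$ Let now $\Phi(D)_i$ be the set of $y \in T_i$ that are not strictly dominated by an
element of $T_i$ against $(D \cap H)_{-i}$. This operator is monotonic and definable. If
$(D \cap H)_{-i}$ is empty, then so is $\Phi(D)_i$. Otherwise, if $y$ is dominated by $y' > y$,
then by quasi-concavity $y'$ also dominates each $y'' < y$, and symmetrically for $y' < y$. So
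$\Phi(D)_i$ is an interval and the Box Lemma \ref{lem:box} applies.
\HB

The least fixpoint of a monotonic map of a complete lattice can be constructed by a transfinite
iteration, see \cite{CC79} and \cite{Ech05}. For definable maps of a cube we can bound its
length.

\begin{corollary} \label{cor:tarski}
Let $f : [0,1]^d \to [0,1]^d$ be definable and non-decreasing in the product order. Put
$z_0 := 0$, $z_{\alpha+1} := f(z_\alpha)$ and $z_\lambda := \sup_{\alpha < \lambda} z_\alpha$.
Then $z_{\omega \cdot k}$ is the least fixpoint of $f$, for a uniform natural number $k$.
\end{corollary}

\Proof
For a box $D$ let $a(D)$ be the vector of the infima of its components, truncated to $[0,1]$,
where $\inf \emptyset = \infty$. Put $\Phi(D)_i := [f_i(a(D)), 1]$ and start the iteration at
$[0,1]^d$. The lower corner of $D_\alpha$ is $z_\alpha$, so the Box Lemma \ref{lem:box} yields
the claim.
\HB

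Call a game \term{supermodular} if each $T_i$ is a cube $[0,1]^{d_i}$ and each $p_i$ is upper
semicontinuous and supermodular in $s_i$ and has increasing differences in $(s_i, s_{-i})$.
\cite{MR90} showed that $\omega$ rounds confine the players between the extreme Nash equilibria
if, in addition, $p_i$ is order continuous in $s_{-i}$. For tame games we can say what happens
without this assumption.

\begin{corollary}
Consider a tame supermodular game with bounded payoffs and pure, mixed or correlated beliefs. For
a uniform natural number $k$ all joint strategies in $G_{\omega \cdot k}$ lie between the least
and the greatest pure Nash equilibrium.
\end{corollary}

\Proof
We use the standard facts that each $s_{-i}$ has a least best response $f_i(s)$, that $f$ is
non-decreasing, and that its least fixpoint is the least Nash equilibrium. Suppose
$s_i \not\geq y := f_i(z)$ and $s_{-i} \geq z_{-i}$. Then, as in \cite{MR90},
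\[
p_i(s_i \vee y, s_{-i}) - p_i(s_i, s_{-i}) \geq
p_i(y, z_{-i}) - p_i(s_i \wedge y, z_{-i}) > 0.
\]
So by induction all joint strategies in $G_\alpha$ are above the point $z_\alpha$ of Corollary
\ref{cor:tarski}. The upper bound is symmetric.
\HB

\section{Games with long eliminations}
\label{sec:long}

We now show that the Two Players Theorem \ref{thm:two} depends on the system of beliefs, on the
number of players, on the dimension, and on the reference point for the best responses.

\begin{theorem}[Long Eliminations] \label{thm:long}
There are games with bounded semialgebraic payoffs of each of the following kinds.
\begin{enumerate}
\item A two-player game on compact intervals whose closure ordinal for mixed beliefs is
  uncountable and whose outcome is not Borel.

\item A three-player game on compact intervals with the same properties for pure beliefs.

\item For each countable ordinal $\alpha$, a two-player game on compact squares whose closure
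  ordinal for pure beliefs exceeds $\alpha$.

\item For each countable ordinal $\alpha$, a two-player game on compact intervals in which the
  iteration of $\fastlocal$ for pure beliefs takes more than $\alpha$ rounds.
\end{enumerate}
\end{theorem}

All four games simulate programs with one real variable. A \term{program} consists of an integer
$b \geq 2$, a finite set $Q$ of labels, a successor relation $J$ on the set of \term{states}
$U := Q \times (0,\infty)$, and a \term{guard} $\Gamma \subseteq U$. We require that
\begin{itemize}
\item $(q,x) \in \Gamma$ iff $(q, x+b) \in \Gamma$, and $\Gamma \cap (Q \times (0,b])$ is
  semialgebraic,

\item $J$ is semialgebraic, except possibly at one label $q_0$, whose states all belong to
  $\Gamma$ and perform the \term{jump}
  \[
  J(q_0, x) = \{ (q_1, b^r x) \mid r \in \N \}.
  \]
\end{itemize}
Put $Y_0 := \Gamma$ and
$Y_{\alpha+1} := \{y \in Y_\alpha \mid J(y) \cap Y_\alpha \neq \emptyset\}$. The final value
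$Y_\infty$ of this sequence consists of the states at which an infinite path within $\Gamma$
starts.

The coding of a tape by digits in the next proof is standard, see \cite{Moo90} and \cite{KCG94}.

\begin{lemma} \label{lem:programs}
\mbox{}
\begin{enumerate}
\item There is a program such that $Y_\infty$ is not Borel and $Y_\alpha \neq Y_\infty$ for all
  countable $\alpha$.

\item For each countable $\alpha$ there is a program without the jump such that
  $Y_\alpha \neq Y_\infty$.
\end{enumerate}
\end{lemma}

\Proof
Consider a Turing machine whose symbols are among the digits $0, \ldots, b-2$, with the blank $0$.
Suppose that the tape is not entirely blank and that only finitely many cells to the left of the
head are non-blank. Code it by $x := \sum_{l \in \mathbb{Z}} d_l b^{-l}$, where $d_l$ is the symbol
$l$ cells to the right of the head.

The scanned symbol is $\lfloor x \rfloor \bmod b$. A program can branch on it by moving to $b$
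labels, each guarded by one value of this digit. In the same way it can branch on whether the
fractional part of $x$ lies in a given interval. Writing a symbol adds a constant to $x$, and moving
the head multiplies $x$ by $b$ or by $1/b$. So programs simulate Turing machines. The jump moves the
head an arbitrary finite distance to the right.

\medskip\noindent
$(i)$ Let $R \subseteq \N \times \N$ and $a \in \N$. Consider the tape on which the head scans a
marker, $a$ is written to the left of the marker, and the characteristic sequence of $R$ is written
to the right of it. Let $y(R,a)$ be the state with this tape and the label $q_0$.

After the jump the program simulates a deterministic machine that measures the distance $r$ to the
marker and looks up whether $(r,a) \in R$. If not, it halts. Otherwise it replaces $a$ by $r$, erases
its auxiliary marks and enters the state $y(R,r)$.

If $R$ is a strict well-order in which the predecessors of $a$ have the order type $\alpha$, then by
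induction $y(R,a) \in Y_\alpha$, while $y(R,a) \notin Y_\infty$. Further, $y(R,0) \in Y_\infty$ iff an
infinite $R$-descending sequence starts at $0$. The set of such $R$ is not Borel, since the set of
ill-founded trees is not \citep[Section 27.A]{Kec95}. As $y(R,0)$ depends continuously on $R$, the set
$Y_\infty$ is not Borel.

\medskip\noindent
$(ii)$ Fix a well-order $R$ of a type greater than $\alpha$. Then the value of $x$ in $y(R,a)$ is
$N + \theta$, where the positive integer $N$ codes $a$ and the marker, and the constant
$\theta \in [0,1)$ codes $R$. Replace the jump by the following instructions:
\begin{itemize}
\item subtract $\theta$, and then move to any point of $(x, x+1)$,
\item while the fractional part of $x$ is less than $1/b$, multiply $x$ by $b$,
\item move to any point of $(x-1, x)$, at a label guarded by the set of integers.
\end{itemize}
They always terminate, and the possible results within $\Gamma$ are the numbers $b^r N$ with
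$r \in \N$. This is the effect of a jump over a blank right half of the tape. The machine now records
$r$ in the left half and returns to the marker, leaving the right half blank. The program then adds
$\theta$ and continues as in $(i)$.
\HB

\noindent{\bf Proof of Theorem \ref{thm:long}.}\
The guard need not be semialgebraic, so we replace it by tests. Let $U' = \{y' \mid y \in U\}$ be a
disjoint copy of $U$. For $y = (q,x)$ put
\[
J(y') := \begin{cases}
\{(q, x-b)'\} & \mbox{if $x > b$,} \\
\{y'\} & \mbox{if $x \leq b$ and $y \in \Gamma$,} \\
\emptyset & \mbox{otherwise.}
\end{cases}
\]
This relation is semialgebraic, and an infinite path starts at $y'$ iff $y \in \Gamma$. For
$v \in V := U \cup U'$ let $J_1(v) := J(v)$. Let $J_2(v) := \{v'\}$ for $v \in U$ and
$J_2(v) := J(v)$ for $v \in U'$.

Below each player has a strategy $*$, and the joint strategy in which all play $*$ is a Nash
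equilibrium. So $*$ is never removed. In $(i)$, $(ii)$ and $(iv)$ the strategy sets are finite unions
of points and of copies of $(0,\infty)$. We embed them in compact intervals using the maps
$x \mapsto l + x/(1+x)$ with $l \in \N$, and treat the unused points as duplicates of $*$. In $(iii)$
we embed the strategy sets in squares in the same way.

\medskip\noindent
$(i)$ Take the program of Lemma \ref{lem:programs}$(i)$. The strategies of player 2 are $*$, the pairs
$(v,1)$ and $(v,2)$ for $v \in V$, and symbols $\sigma_x$, $\tau_x$, $\kappa_x$ for $x > 0$. We call
$(v,1)$ and $(v,2)$ \emph{echoes} of $v$, and $\kappa_x$ an echo of $(q_1,x)$. An echo of $v$ pays
player 2 the amount 1 if player 1 plays $v$, and 0 otherwise. His other strategies always pay 1. So
these are never removed, and an echo of $v$ is in $S_2^{\alpha+1}$ iff $v \in S_1^\alpha$.

For a strategy $e$ of player 2 and $t \geq 0$ define $\chi(e,t)$ by
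\begin{align*}
\chi((v,1), t) &:= [t = 0], & \chi(\sigma_x, t) &:= [x \leq t], \\
\chi((v,2), t) &:= -[t = 0], & \chi(\tau_x, t) &:= [bx \leq t] - [x \leq t], \\
\chi(*, t) &:= 0, & \chi(\kappa_x, t) &:= -[x \leq t],
\end{align*}
where $[\,\cdot\,]$ is 1 if the condition holds and 0 otherwise. For $v \in V$ let
\[
K(v) := \begin{cases}
\{\sigma_x\} \cup \{\tau_z, \kappa_z \mid z > 0\} & \mbox{if $v = (q_0,x) \in U$,} \\
(J_1(v) \times \{1\}) \cup (J_2(v) \times \{2\}) & \mbox{otherwise.}
\end{cases}
\]
The strategies of player 1 are $*$, the elements of $V$, and $(t,+)$ and $(t,-)$ for $t \geq 0$. His
payoffs are
\[
p_1(*, e) := 0, \qquad p_1((t,\pm), e) := \pm \chi(e,t), \qquad p_1(v, e) := -[e \notin K(v)].
\]
So $v \in V$ is a best response to $\mu$ iff
\begin{equation} \label{eq:balance}
\mu(K(v)) = 1 \quad \mbox{and} \quad \int \chi(e,t) \, d\mu(e) = 0 \ \mbox{ for all } t \geq 0.
\end{equation}

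If $v$ is not a jump state, (\ref{eq:balance}) says that $\mu$ assigns probability $1/2$ to each of
$J_1(v) \times \{1\}$ and $J_2(v) \times \{2\}$. Such a belief can be held iff both sets contain a
remaining strategy.

Let now $v = (q_0,x)$ and $\mu(K(v)) = 1$. Let $a := \mu(\{\sigma_x\})$, and let $\tau$ and $\kappa$ be
the finite measures on $(0,\infty)$ that $\mu$ induces on the indices of the strategies $\tau_z$ and
$\kappa_z$. Let $\tau^b$ be the image of $\tau$ under the multiplication by $b$. Then
(\ref{eq:balance}) is an equality of two distribution functions, so it is equivalent to
\begin{equation} \label{eq:flow}
a \delta_x + \tau^b = \tau + \kappa,
\end{equation}
where $\delta_x$ is the unit mass at $x$. For each $r \in \N$ this holds for the uniform distribution on
$\sigma_x, \tau_x, \tau_{bx}, \ldots, \tau_{b^{r-1}x}, \kappa_{b^r x}$.

Conversely, assume (\ref{eq:flow}). If $a = 0$, then comparing the total masses we get $\kappa = 0$. So
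$\tau^b = \tau$, which for a finite measure on $(0,\infty)$ forces $\tau = 0$. Then $\mu = 0$, which is
impossible. Hence $a > 0$. Evaluating (\ref{eq:flow}) on $L := \{b^r x \mid r \in \N\}$ gives
$\kappa(L) = a + \tau(\{x/b\}) > 0$. We conclude that $v \in S_1^{\alpha+1}$ iff some $\kappa_{b^r x}$
is in $S_2^\alpha$.

It follows that a test $y'$ belongs to the outcome iff $y \in \Gamma$. Also, if $v \in S_1^\alpha$, then
its echoes are in $S_2^\alpha$. So by transfinite induction $Y_\alpha \subseteq S_1^\alpha$ for all
$\alpha$. On the other hand, each state in the outcome lies in $\Gamma$ and has a successor in the
outcome. Hence the states in the outcome are exactly those in $Y_\infty$, and Lemma
\ref{lem:programs}$(i)$ yields the claim.

\medskip\noindent
$(ii)$ Take the same program. Add to $V$ a further copy $C$ of $(0,\infty)$, on which $J_1(z) = J_2(z)$
equals $\{z/b\}$ for $z > 1$, $\{1\}$ for $z = 1$ and $\emptyset$ for $z < 1$. An infinite path starts at
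$z \in C$ iff $z = b^r$ for some $r \in \N$.

Each player chooses from $V \cup \{*\}$, all payoffs are 0 or 1, and $*$ always pays 1. For players 2 and
3 a strategy $v \in V$ pays 1 iff $s_1 = v$. For player 1 a jump state $(q_0,x)$ pays 1 iff
$s_3 = z \in C$ and $s_2 = (q_1, zx)$. Any other $v \in V$ pays him 1 iff $s_2 \in J_1(v)$ and
$s_3 \in J_2(v)$.

The best responses are the strategies that pay 1. So the outcome contains from $U'$ exactly the tests $y'$
with $y \in \Gamma$, and from $C$ exactly the numbers $b^r$. As in $(i)$, we get that
$Y_\alpha \subseteq S_1^\alpha$ and that the states in the outcome are those in $Y_\infty$.

\medskip\noindent
$(iii)$ Take the program of Lemma \ref{lem:programs}$(ii)$. On $U \times U'$ define the successors of
$(y,u)$, where $u = (q,x)'$, as follows. If $x > b$, the only successor is $(y, (q,x-b)')$. If $x \leq b$
and $(q,x) \in \Gamma$, the successors are the pairs $(z,z')$ with $z \in J(y)$. Otherwise there are none.

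Both players choose from $(U \times U') \cup \{*\}$. A player gets 1 if he plays $*$ or if the opponent
plays a successor of his strategy, and gets 0 otherwise. So a pair stays in a round iff one of its
successors is present. By induction on $\xi$, if $y \in Y_\xi$, then $(y,u) \in S_1^\xi$ for each $u$ on
the path that starts at $y'$. Further, $(y,y')$ belongs to the outcome only if $y \in Y_\infty$. Now take
$y \in Y_\alpha \setminus Y_\infty$.

\medskip\noindent
$(iv)$ Take again the program of Lemma \ref{lem:programs}$(ii)$, but build the tests from
$U \setminus \Gamma$. So an infinite path starts at $y'$ iff $y \notin \Gamma$. Adapting Example 3 of
\cite{Apt07}, we add a copy $C$ of $(0,\infty)$ that serves as a clock. Both players choose from
$U \cup U' \cup C \cup \{*\}$, and $p_2(s_1,s_2) := [s_1 = s_2]$. The strategy $*$ always pays player 1 the
amount 1. His other non-zero payoffs are
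\begin{itemize}
\item against $e \in U'$: 1 for each $u \in U'$ with $e \in J(u)$,
\item against $e \in C$: 1 for $e+1 \in C$ and for each $y \in U$,
\item against $e \in U$: 1 for each $y \in U$ with $e \in J(y)$, 2 for $e'$, and $3 + c/(1+c)$ for each
  $c \in C$.
\end{itemize}
Let now $(S_1^\xi, S_2^\xi)$ denote the iteration of $\fastlocal$. By induction
$S_1^\xi \subseteq S_2^\xi$ and $S_2^{\xi+1} = S_1^\xi$.

At each finite stage an unbounded part of $C$ is present. So no belief $e \in U$ has a best response in the
current game, and the best responses to the other beliefs are the strategies that pay 1. Hence all of $U$
is kept, $c \in C$ is kept iff $c - 1$ is a remaining clock strategy of player 2, and a test is kept iff its
successor remains for player 2. Consequently
\[
S_1^\omega = S_2^\omega = U \cup \{y' \mid y \notin \Gamma\} \cup \{*\}.
\]
These tests stay forever. From now on the only best response to a state $e \notin \Gamma$ is $e'$. The best
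responses to $e \in \Gamma$ are $*$ and the remaining states $y$ with $e \in J(y)$. So a state is kept iff
it has a successor in $\Gamma \cap S_2^\xi$. As before, $Y_\xi \subseteq S_1^{\omega+\xi}$ for all $\xi$,
while each state in $\Gamma \setminus Y_\infty$ is eventually removed. Again take
$y \in Y_\alpha \setminus Y_\infty$.
\HB

\section{Concluding remarks}

We examined how much transfinite reasoning rationalizability requires in games that are given by finitely
many formulas. \cite{Lip94} showed that mutual knowledge of rationality of all finite orders can imply less
than common knowledge. For the games of Theorems \ref{thm:two} and \ref{thm:intervals} this gap is small. It
is closed by repeating the customary limit argument a bounded number of times.

The proofs also indicate where long eliminations come from. With a single opponent and pure beliefs, one
remaining strategy is enough to justify another. A mixed belief or a second opponent makes it possible to
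justify a strategy only by two remaining strategies together. One of them can then carry on a computation
while the other tests its current value. In the games of Theorem \ref{thm:intervals} this does no harm,
because only the endpoints of the remaining sets matter.

Next, \cite{Apt05} asked whether better responses should be sought in the initial or in the current game. The
first choice is supported by order independence. Theorems \ref{thm:two} and \ref{thm:long}$(iv)$ provide a
second argument for it. In tame two-player games on intervals with pure beliefs it ends before $\omega^2$,
while the iterations of $\fastlocal$ admit no countable bound on the same class.

Finally, two questions remain open. Our proof of the Box Lemma \ref{lem:box} relies on Ramsey's theorem, and
we do not know how fast the number of limits can grow with the number of players. We also do not know which
conditions weaker than concavity keep the closure ordinal below $\omega^2$ for mixed beliefs. A condition that
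covers the standard auction games would be of particular interest.

\end{document}
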